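\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\E}{{\rm E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Pointwise Validity of Trained Normalizing Flows\\ for Conformal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Normalizing Flow can localize Conformal Prediction intervals by making the
conformity score nearly independent of the input. \citet{colombo24} bounds the
coverage gap at a given input, assuming that the trained flow is a small
perturbation of an exact one. We first find the sharp form of that bound: the
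conditional miscoverage is at most $R\alpha$, where $\alpha$ is the nominal
miscoverage and $R$ is an explicit function of the perturbation.

We then remove the assumption on the trained flow and keep the same constant.
It is enough that an unknown member of a model class of VC dimension $d$
satisfies the assumption. From $2n$ samples, and without knowing $R$, we train
one flow whose level sets have conditional miscoverage at most
$(1+\eta)R\alpha$ outside a set of inputs of probability
$\tilde O(d/(n\alpha\eta^2))$, for every $\alpha$ and $\eta$. No smoothness in
the input is required. The constant $R$ is optimal, and so is the probability
of the exceptional set, up to logarithms. Any rule that returns a member of the
class, such as likelihood maximization, has worst-case constant at least $R^2$.
\end{abstract}

\section{Introduction}
An error bar is used one prediction at a time, but it is usually checked on
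average. In regression, an object has an attribute, $X\in{\cal X}$, and a label,
$Y\in\mathbb R$, and the error bar is a Prediction Interval (PI) around a point
prediction, $f(X)$. Split Conformal Prediction (CP) chooses the PI by ranking the
conformity scores, $A=|Y-f(X)|$, of $N$ calibration samples \citep{vovk05}. The PI
misses a new label with probability at most $\alpha$, whatever the distribution.
This probability is an average over objects. At a given object, the miscoverage
may be much larger, and no informative method prevents this for all distributions
\citep{vovk12,barber21}.

\citet{colombo24} replaces $A$ with $B=b(A,X)$, where $b$ is a Normalizing Flow
(NF) fitted by maximum likelihood. If the NF is \emph{exact}, i.e.\ $B$ is
independent of $X$, the coverage is the same at all objects. Theorem 2.7 of that
work treats non-exact NFs. It assumes that the trained NF equals
$(1-\epsilon)b_*+\epsilon\delta$, where $b_*$ is exact, and bounds the loss of
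coverage at a test object by
\begin{equation}\label{eq:old}
\epsilon\,\sup_x p_X(x)\,L_\delta L_{b_*^{-1}}
\end{equation}
plus higher-order terms. Here $p_X$ is the density of $X$, and $L_\delta$ and
$L_{b_*^{-1}}$ are Lipschitz constants. Later bounds for transformed scores are
also expressed through the unknown error of the fitted transformation
\citep{plassier25,laplante26}. When the model is misspecified, they leave open
whether training makes that error small at individual objects.

\subsection{Outline}
A user chooses a class of NFs and has little control over the pointwise error of
the one that training returns. We therefore ask,
\begin{center}
\emph{If a nearly exact NF is hidden in a model class, can we train an NF\\
with the pointwise guarantee we would have if the hidden one were given?}
\end{center}
The answer is yes, outside a set of objects whose probability is of order $1/n$,
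up to logarithms, in the size of the training set. There are three results.
\begin{enumerate}
\item Under the hypothesis of \citet{colombo24}, the conditional miscoverage is
within an explicit factor $R$ of the marginal one (Theorem \ref{thm:given}). To
first order, this replaces $\sup_xp_X(x)$ in \eqref{eq:old} by $2\alpha$.
\item Our main result is a pointwise bound for a new training scheme
(Theorem \ref{thm:main}). It makes no assumption on the accuracy of the class or
of the trained NF. If some member of the class satisfies the hypothesis above, it
gives the \emph{same} factor $R$ (Corollary \ref{cor:main}).
\item Neither $R$ nor, up to logarithms, the size of the exceptional set can be
reduced. The guarantee is out of reach for rules that select a member of the
class, and for classes that are accurate only at the target confidence level
(Theorem \ref{thm:lower}).
\end{enumerate}

The scheme rests on a comparison. Suppose a candidate PI undercovers at
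\emph{every} object. Then our PI undercovers wherever it is shorter than the
candidate. We can see where this happens without knowing the distribution, and we
can test the coverage there. If the test is passed, the region must be small.
Elsewhere, our PI covers at least as well as the candidate. We make the trained
NF pass these tests for all candidates and all confidence levels, so it never has
to identify the good candidate.

\subsection{An example}\label{sec:example}
Consider two NFs, $b_1$ and $b_2$, that differ only on two small regions, $S_1$ and
$S_2$. In a first scenario, $S_2$ contains rare noisy objects, scattered too finely
to be located from a sample. The conditional miscoverage is approximately as
follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& elsewhere & $S_1$ & $S_2$, ordinary & $S_2$, noisy\\
\midrule
$b_1$ & $\alpha$ & $R\alpha$ & $\alpha$ & $R\alpha$\\
$b_2$ & $\alpha$ & $\alpha$ & $R\alpha$ & $R^2\alpha$\\
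$b_2$ on $S_1$ and $b_1$ on $S_2$ & $\alpha$ & $\alpha$ & $\alpha$ & $R\alpha$\\
\bottomrule
\end{tabular}
\end{center}
A second scenario exchanges the indices 1 and 2. The two can be made statistically
indistinguishable, so a rule that selects $b_1$ or $b_2$ incurs $R^2\alpha$ about half
of the time. The NF in the last row lies outside the class and stays within
$R\alpha$ in both scenarios. For $\alpha=0.05$ and $R=1.5$, the worst miscoverage
is $11.25\%$ after a wrong selection and $7.5\%$ for the combined NF. The proof of
Theorem \ref{thm:lower}(ii) gives the exact construction.

\section{Theory}
The predictor $f$ is fixed. The $2n$ training samples, the $N$ calibration samples,
and the test sample are i.i.d. A fixed increasing transformation of the scores,
e.g.\ $A\mapsto A/(1+A)$, does not affect the PIs, so we let $A\in(0,1)$. Throughout,
we make
\begin{assumption}\label{ass}
For every $x$, the law of $A$ given $X=x$ has no atoms. There is a known measurable
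map $\iota:{\cal X}\to\mathbb R$ such that $\iota(X)$ has no atoms.
\end{assumption}
If $X$ has a density, as in \eqref{eq:old}, any coordinate can serve as $\iota$.
Otherwise, one can append an independent uniform coordinate to $X$. The results
then hold conditionally on the extended attribute.

\subsection{Conformity scores and Normalizing Flows}
A \emph{radius} is a measurable function $q:{\cal X}\to[0,1]$. It defines the PI of all
labels whose score at $x$ is at most $q(x)$. Its conditional and marginal
miscoverage are
\[
e_q(x)=\Prob(A>q(x)\mid X=x),\qquad \bar e_q=\E\,e_q(X).
\]
An NF is a measurable function $b(a,x)$ such that $b(\cdot,x)$ is an increasing
bijection from $(0,1)$ onto an open interval that does not depend on $x$.
\citet{colombo24} also requires $\partial_ab>0$. We do not need this of the
candidates, but our trained NF will satisfy it.

The \emph{level sets} of $b$ are the radii $b^{-1}(t,\cdot)$. They are ordered
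pointwise. Since $B=b(A,X)$ has no atoms, for each $v\in(0,1)$ there is a smallest $t$
whose level set has marginal miscoverage $v$. We write $e_{b,v}(x)$ for its
conditional miscoverage, which is nondecreasing in $v$, and set $e_{b,0}=0$.

Let $n_*=\lceil(N+1)(1-\alpha)\rceil$. The conformal PI, $C_b$, is the level set at the
$n_*$-th smallest transformed calibration score, or the whole line if $n_*=N+1$. Let
$V$ be its marginal miscoverage given the calibration set. Exchangeability and the
independence of the test sample give
\begin{equation}\label{eq:V}
\E V=\alpha_N:=1-\frac{n_*}{N+1}\le\alpha,\qquad
\Prob(Y_{N+1}\notin C_b\mid X_{N+1}=x)=\E\,e_{b,V}(x).
\end{equation}
When $b$ is trained, these probabilities are conditional on the training stage.

\subsection{Non-exact Normalizing Flows}
For $R\ge1$, call an NF \emph{$R$-exact} if
\begin{equation}\label{eq:Rexact}
\Prob(B>t\mid X=x)\le R\;\Prob(B>t\mid X=x')\qquad\text{for all }t,x,x'.
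\end{equation}
Exact NFs have $R=1$. The link with the perturbation model is
\begin{theorem}\label{thm:given}
Let $b_*$ be an NF onto $(0,1)$ such that $b_*(A,x)$ is uniform given $X=x$, for every
$x$. Let $b=(1-\epsilon)b_*+\epsilon\delta$ be an NF, with $0<\epsilon<1$. Suppose that
$u\mapsto\delta(b_*^{-1}(u,x),x)$ is $L$-Lipschitz for every $x$, e.g.\ with
$L=L_\delta L_{b_*^{-1}}$, and that $\rho:=\epsilon L/(1-\epsilon)<1$. Then $b$ is $R$-exact
with
\[
R=\frac{1+\rho}{1-\rho}.
\]
Moreover, every $R$-exact NF obeys, for all $N$, $\alpha$, and $x$,
\begin{equation}\label{eq:given}
\alpha_N/R\;\le\;\Prob(Y_{N+1}\notin C_b\mid X_{N+1}=x)\;\le\;R\,\alpha_N .
\end{equation}
\end{theorem}
The loss of coverage is thus at most
$(R-1)\alpha_N=2\epsilon L\alpha_N/(1-\epsilon-\epsilon L)$, with no remainder term.
The factor $\sup_xp_X(x)$ in \eqref{eq:old} changes when $X$ is rescaled, while coverage
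does not, so a comparison needs a normalization. On an attribute space of unit
volume, that factor is at least 1, and our bound is smaller at first order whenever
$\alpha<1/2$.

\subsection{Trained Normalizing Flows}
Let ${\cal F}$ be a class of NFs and ${\cal Q}$ the collection of their level sets. Let
$\Pi(m)$ be the largest number of patterns $(\one(a_i>q(x_i)))_{i\le m}$, $q\in{\cal Q}$, on
$m$ points. We impose the usual measurability conditions of VC theory and set
\[
\Lambda=\log\Pi(2n)+\log^2n .
\]
For a finite class, $\Pi(m)\le|{\cal F}|(m+1)$. If the sets $\{(a,x):a>q(x)\}$ have VC
dimension $d$, then $\Pi(m)\le(m+1)^d$. The second case covers the models of
\citet{colombo24}, which rescale the residual by a ReLU network \citep{bartlett19}.

We describe the quality of the class by two nondecreasing \emph{envelopes},
\begin{align*}
\beta_+(v)&=\inf\{\beta:\ \text{some }q\in{\cal Q}\text{ has }v\le e_q(X)\le\beta\text{ a.s.}\},\\
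\beta_-(v)&=\sup\{\beta:\ \text{some }q\in{\cal Q}\text{ has }\beta\le e_q(X)\le v\text{ a.s.}\},
\end{align*}
with $\inf\emptyset=1$ and $\sup\emptyset=0$. They depend on the unknown distribution, and
different members of ${\cal F}$ may determine them at different levels. The scheme of
Section \ref{sec:impl} uses only ${\cal F}$, $\iota$, and the training samples. Its output is
controlled by
\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $n\ge16$ and let
$\hat b$ be the NF of Section \ref{sec:impl}. For any class and any distribution
obeying Assumption \ref{ass}, with probability at least $1-5/n$ over the training
stage, simultaneously for all $v,\eta\in(0,1)$,
\begin{equation}\label{eq:main}
\beta_-\big((1-\eta)v\big)-\eta v\;\le\;e_{\hat b,v}(x)\;\le\;\beta_+\big((1+\eta)v\big)+\eta v
\end{equation}
for all $x$ outside a set of $P_X$-probability at most $C\Lambda/(nv\eta^2)$.
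\end{theorem}
The exceptional set may depend on $v$ and $\eta$. Because the statement is
simultaneous in $v$, we may take $v=V$. It then describes the conformal PI
conditionally on the test object, the training set, and the calibration set.
Marginal validity is exact, by \eqref{eq:V}. The extension of
Theorem \ref{thm:given} to trained NFs is
\begin{corollary}\label{cor:main}
Suppose that ${\cal F}$ contains an $R$-exact NF, e.g.\ one that satisfies the hypothesis
of Theorem \ref{thm:given}. On the event of Theorem \ref{thm:main}, the following
hold for all $v,v_0,\eta\in(0,1)$, with a universal constant $C'$.
\begin{enumerate}
\item[(a)] Outside a set of objects of probability at most $C'\Lambda/(nv\eta^2)$,
\[
v/R-\eta v\;\le\;e_{\hat b,v}(x)\;\le\;(1+\eta)Rv .
\]
\item[(b)] Outside a single set of objects of probability at most
$C'\Lambda/(nv_0\eta^3)$, for all $N$ and $\alpha$,
\[
\Prob(Y_{N+1}\notin C_{\hat b}\mid X_{N+1}=x)\;\le\;(1+\eta)R\,(\alpha_N+v_0).
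\]
\end{enumerate}
\end{corollary}
For a fixed VC class, take $\eta=v_0=n^{-1/5}$ in (b). The bound converges to the upper
bound in \eqref{eq:given}, and the probability of the exceptional set converges to
zero, although the class remains misspecified. Part (a) also applies to an unknown
covariate shift with density ratio at most $D$. The shifted miscoverage of the level
set is at most $(1+\eta)Rv+DC'\Lambda/(nv\eta^2)$, where $D$ multiplies only the
statistical error.

Theorem \ref{thm:main} handles additive errors as well. Say that $b$ is
\emph{$\gamma$-accurate on the window $\alpha\pm\omega$} if $|e_{b,u}(X)-u|\le\gamma$ a.s.\ for
every $u\in[\alpha-\omega,\alpha+\omega]\subset(0,1)$. Suppose that ${\cal F}$ contains such an NF
with $\omega>\gamma$, and let $\eta=(\omega-\gamma)/\alpha$. Its level sets at
$u=\alpha\pm\omega$ show that $\beta_+((1+\eta)\alpha)\le\alpha+\omega+\gamma$ and
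$\beta_-((1-\eta)\alpha)\ge\alpha-\omega-\gamma$. Hence
\begin{equation}\label{eq:window}
P_X\big(|e_{\hat b,\alpha}(X)-\alpha|>2\omega\big)\le\frac{C\Lambda\alpha}{n(\omega-\gamma)^2}.
\end{equation}
In particular, this applies if, for some member of ${\cal F}$, every conditional law of $B$
is within Kolmogorov or total variation distance $\gamma$ of the marginal law.

\subsection{Optimality}
A \emph{rule} is a possibly randomized function of $m$ labeled samples. Below, $X$ is
uniform on $[0,1]$, and $\Prob$ refers to the samples, the rule, and an independent test
object. The limits of all rules are given by
\begin{theorem}\label{thm:lower}
In each case, the conclusion holds for every $m\ge1$ and every rule of the stated kind,
under some distribution that obeys Assumption \ref{ass}. The constants $c>0$ depend
only on $R$, $R'$, and $\alpha$.
\begin{enumerate}
\item[(i)] \emph{The constant $R$.} Let $1\le R'<R$ and $0<\alpha\le1/(R+1)$. Suppose the rule
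returns a radius $\hat q$ with $\E\,\bar e_{\hat q}\ge\alpha$ under all such distributions. Then
$b(a,x)=a$ is $R$-exact and $\Prob(e_{\hat q}(X)>R'\alpha)\ge c$.
\item[(ii)] \emph{Selection within the class.} Let $R>1$, $1\le R'<R^2$, and
$0<\alpha\le1/(R^2+R)$. There is a class of two NFs such that, if the rule returns a member
$\tilde b$, the class contains an $R$-exact NF and $\Prob(e_{\tilde b,\alpha}(X)>R'\alpha)\ge c$.
\item[(iii)] \emph{The exceptional set.} Let $0<\alpha\le1/2$, $0<\eta\le1/4$, and $d\in\mathbb N$.
There is a class of $2^d$ NFs, depending on $m$, such that, if the rule returns a radius
$\hat q$, the class contains an exact NF and
\[
\Prob\big(|e_{\hat q}(X)-\alpha|>\eta\alpha\big)\ge\frac14\min\Big\{1,\frac{d}{128\,m\alpha\eta^2}\Big\}.
\]
\item[(iv)] \emph{Narrow windows.} Let $0<\alpha\le1/2$ and $0\le\omega<\gamma\le\alpha/4$. There is a
class of two NFs such that, if the rule returns a radius $\hat q$, the class contains an
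NF that is $\gamma$-accurate on $\alpha\pm\omega$ and
\[
\Prob\big(|e_{\hat q}(X)-\alpha|\ge\alpha/4\big)\ge\frac{\gamma-\omega}{2\alpha}.
\]
\end{enumerate}
In (i) and (ii), a fixed increasing transformation of the $R$-exact NF satisfies the
hypothesis of Theorem \ref{thm:given} with the same $R$.
\end{theorem}
Part (i), with $\alpha_N$ in place of $\alpha$, applies to split CP with any given or trained
NF. So $R$ is the best constant in the upper bounds of both Theorem \ref{thm:given} and
Corollary \ref{cor:main}. Part (iii) matches Corollary \ref{cor:main}(a) up to a constant
when $d\ge\log^2n$.

Part (iv) and \eqref{eq:window} locate a threshold at $\omega=\gamma$. For wider windows,
errors above $2\omega$ have vanishing probability. For narrower windows, errors of
$\alpha/4$ persist at all sample sizes, however small $\gamma$ is. In particular, it is not
enough that the class contains a uniformly good approximation of the target
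conditional quantile.

\section{Implementation}\label{sec:impl}
Split the training set into halves, $\{(A'_t,X'_t)\}_{t=1}^n$ and $\{(A_t,X_t)\}_{t=1}^n$. In
this section and in the proofs, the index $t$ of a sample refers to the training set.
Let $v_k=k/n$ for $k=1,\dots,n-1$.

\subsection{Dictionary}
For each pattern $(\one(A'_t>q(X'_t)))_{t\le n}$ produced by some $q\in{\cal Q}$, keep one radius
that produces it. Add the constant radii 0 and 1. Call the resulting list
$q_1,\dots,q_M$, where $M\le\Pi(n)+2$.

\subsection{Training}
A \emph{test} is a tuple $i=(k,j,\lambda,s)$, where $1\le k<n$, $1\le j\le M$, $s\in\{-1,1\}$, and
$\lambda$ is a power of two in $[1/n,1/16]$. Tests with $s=-1$ look for undercoverage where
the radius for level $v_k$ is below $q_j$. Tests with $s=1$ look for overcoverage where it is
above $q_j$. All tests start with weight $w^1_i=1$.

In round $t=1,\dots,n$, and for any $x$, let $z^t(x)$ solve the linear program
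\begin{equation}\label{eq:lp}
\min_{z_1\ge\dots\ge z_{n-1}}\ \sum_{i=(k,j,\lambda,s)}w_i^t\,\lambda\,\big(s(z_k-q_j(x))\big)_+ .
\end{equation}
We take a solution whose entries are among $q_1(x),\dots,q_M(x)$; one exists by
Lemma \ref{lem:weights}. By the optimality condition for convex programs, there are
\emph{stakes} $\sigma_i^t(x)\in[0,1]$, equal to 1 if $s(z_k^t(x)-q_j(x))>0$ and to 0 if
$s(z_k^t(x)-q_j(x))<0$, such that
\begin{equation}\label{eq:kkt}
\sum_{i=(k,j,\lambda,s)}w_i^t\,\lambda\,s\,\sigma_i^t(x)\,\big(z'_k-z^t_k(x)\big)\ge0
\qquad\text{whenever }z'_1\ge\dots\ge z'_{n-1}.
\end{equation}
Choose the solution, and then the stakes, lexicographically. They are then
semialgebraic, hence measurable, functions of the weights and of the $q_j(x)$. Update
\begin{equation}\label{eq:update}
w_i^{t+1}=w_i^t\,(1+\lambda g_i^t),\qquad
g_i^t=s\,\sigma_i^t(X_t)\,\big(v_k-\one(A_t>z_k^t(X_t))\big).
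\end{equation}

\subsection{Model}
It remains to turn the $n$ iterates into one NF. Let $h=\min_{t,j}|A_t-q_j(X_t)|$, which
lies in $(0,1/2]$ almost surely, and set
\[
r_k^t(x)=(1-h)\,z_k^t(x)+h\,(1-v_k).
\]
The values $\iota(X'_1),\dots,\iota(X'_n)$ cut the line into $n+1$ intervals, whose preimages
we call \emph{cells}. For each cell, draw an independent uniform index from
$\{1,\dots,n\}$, and let $T(x)$ be the index of the cell containing $x$. These draws are part
of the training stage.

Let $Z(\cdot,x)$ interpolate the nodes $(0,0)$, $(1-v_k,z_k^{T(x)}(x))$, and $(1,1)$, with
consecutive nodes joined by rescaled copies of the cubic $3u^2-2u^3$. It is nondecreasing
and continuously differentiable. Define
\[
\hat b^{-1}(u,x)=(1-h)\,Z(u,x)+hu,\qquad u\in(0,1).
\]
Then $\hat b(\cdot,x)$ is a continuously differentiable bijection of $(0,1)$ with positive
derivative. Its level sets include $\hat r_k(x):=r_k^{T(x)}(x)$. Once trained, $\hat b$ is
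deterministic and is calibrated by ordinary split CP.

\section{Related work}
{\bf Transformed conformity scores.}
Input-dependent transformations go back to \citet{papadopoulos08} and include the
distributional scores of \citet{chernozhukov21}. The closest successor of
\citet{colombo24} is \citet{laplante26}, who bounds the gap at $x$ by the Kolmogorov distance
between the conditional and marginal score laws. Corollary 1 of that work bounds the
probability of objects with gap at least $\gamma$ by the smaller of $2\E[d_{KS}]/\gamma$ and
$2\E[D_{KL}]/\gamma^2$, where both divergences compare the true and fitted conditional laws.
This does not vanish unless the fitted law is consistent. \citet{plassier25} fit a single
conditional quantile and bound the gap through its estimation error. They point out
that this asks less than an NF does. Theorem \ref{thm:lower}(iv) shows what is lost in
exchange under misspecification. To our knowledge, no earlier result gives a vanishing
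exceptional set for conditional coverage with an arbitrary misspecified class. By
Theorem \ref{thm:lower}(ii), a finer analysis of an estimator that stays in the class could
not give Corollary \ref{cor:main}.

{\bf Conditional validity and model selection.}
Under smoothness in the attribute, \citet{ohn26} obtains minimax rates for the uniform
coverage error, and \citet{conrad26} give finite-sample guarantees for localized CP.
\citet{gibbs23} control weighted averages of the coverage over a specified function
class. \citet{colombo26} derives PAC-style bounds from estimates of the variance of the
conditional coverage. \citet{min26} and \citet{zhou26} propose criteria for selecting a
conformal predictor by its conditional coverage. Our scheme does not estimate the
conditional coverage function.

{\bf Learning under misspecification.}
The form of our guarantee has a precedent in mean regression. With a class that is
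misspecified in the supremum norm, \citet{amortila24} compare candidates on the regions
where they disagree. Their error is within a constant multiple of the misspecification
outside a small set. Our comparison of radii is in the same spirit. The additions here
are the optimal constant, the nested PIs with exact marginal coverage, and the optimal
dependence on $\alpha$. \citet{bousquet19} showed that leaving the class improves the optimal
constant in density estimation. Their lower bounds, like ours, hide a perturbation in
many small cells.

{\bf Online calibration.}
Predicting so that a pool of bettors cannot gain is the principle of defensive
forecasting \citep{vts05}. Multiplicative weights over coverage tests appear in
\citet{bastani22}. Isotonic projections keep calibrated quantiles ordered in
\citet{ding25} and \citet{liu26}. Making a random mixture deterministic by hashing the input
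follows \citet{cotter19}. Section \ref{sec:impl} combines these ideas with one-sided tests
against the level sets of the class.

\section{Discussion and limitations}
The results are theoretical. We report no experiments, and the constant $C$ produced by
the proof is large. Training takes polynomial time for a finite list of pre-trained
NFs, but the dictionary can be exponentially large in the VC dimension. The trained NF
is differentiable in the score and generally discontinuous in the attribute.

Theorem \ref{thm:given} holds at every object, while Theorem \ref{thm:main} excludes a small
set. Theorem \ref{thm:lower}(iii) shows that this is unavoidable once the NF must be learned.
We do not claim that the factor $\eta^{-3}$ in Corollary \ref{cor:main}(b) is optimal. Finally,
the scheme adapts to $R$ without estimating it, so it gives no numerical certificate of
conditional validity. There is therefore no conflict with the impossibility results of
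\citet{vovk12} and \citet{barber21}.

\begin{thebibliography}{99}\small
\bibitem[Amortila et al.(2024)]{amortila24} P.~Amortila, T.~Cao, and A.~Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. \emph{COLT}, 2024.
\bibitem[Barber et al.(2021)]{barber21} R.~F.~Barber, E.~Cand\`es, A.~Ramdas, and R.~Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 2021.
\bibitem[Bartlett et al.(2019)]{bartlett19} P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem[Bastani et al.(2022)]{bastani22} O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. \emph{NeurIPS}, 2022.
\bibitem[Blumer et al.(1989)]{blumer89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 1989.
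\bibitem[Bousquet et al.(2019)]{bousquet19} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.
\bibitem[Chernozhukov et al.(2021)]{chernozhukov21} V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu. Distributional conformal prediction. \emph{PNAS}, 2021.
\bibitem[Colombo(2024)]{colombo24} N.~Colombo. Normalizing flows for conformal regression. \emph{UAI}, 2024. arXiv:2406.03346.
\bibitem[Colombo(2026)]{colombo26} N.~Colombo. PAC-style bounds on the conditional validity of conformal predictors. arXiv:2611.33023, 2026.
\bibitem[Conrad et al.(2026)]{conrad26} A.~Conrad, R.~Isaev, D.~Belomestny, E.~Moulines, and S.~Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.
\bibitem[Cotter et al.(2019)]{cotter19} A.~Cotter, M.~Gupta, and H.~Narasimhan. On making stochastic classifiers deterministic. \emph{NeurIPS}, 2019.
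\bibitem[Ding et al.(2025)]{ding25} T.~Ding, I.~Gibbs, and R.~Tibshirani. Calibrated multi-level quantile forecasting. arXiv:2512.23671, 2025.
\bibitem[Gibbs et al.(2023)]{gibbs23} I.~Gibbs, J.~Cherian, and E.~Cand\`es. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.
\bibitem[Laplante(2026)]{laplante26} F.~Laplante. A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852, 2026.
\bibitem[Liu et al.(2026)]{liu26} T.~Liu, E.~Dobriban, and F.~Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.
\bibitem[Min et al.(2026)]{min26} Y.~Min, L.~Peng, and C.~Zou. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602, 2026.
\bibitem[Ohn(2026)]{ohn26} I.~Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.
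\bibitem[Papadopoulos et al.(2008)]{papadopoulos08} H.~Papadopoulos, A.~Gammerman, and V.~Vovk. Normalized nonconformity measures for regression conformal prediction. \emph{AIA}, 2008.
\bibitem[Plassier et al.(2025)]{plassier25} V.~Plassier, A.~Fishkov, V.~Dheur, M.~Guizani, S.~Ben Taieb, M.~Panov, and E.~Moulines. Rectifying conformity scores for better conditional coverage. \emph{ICML}, 2025. arXiv:2502.16336.
\bibitem[Vovk(2012)]{vovk12} V.~Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\bibitem[Vovk et al.(2005a)]{vovk05} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Vovk et al.(2005b)]{vts05} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Zhou et al.(2026)]{zhou26} Z.~Zhou, X.~Zhang, C.~Tao, and Y.~Yang. Conformal prediction assessment: A framework for conditional coverage evaluation and selection. arXiv:2603.27189, 2026.
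\end{thebibliography}

\section{Proofs}

\paragraph{Proof of Theorem \ref{thm:given}.}
Let $\psi_x(u)=b(b_*^{-1}(u,x),x)$. The Lipschitz condition gives, for $u<u'$,
\[
(1-\epsilon)(1-\rho)(u'-u)\le\psi_x(u')-\psi_x(u)\le(1-\epsilon)(1+\rho)(u'-u).
\]
Hence $t_+=\lim_{u'\uparrow1}\psi_x(u')$ is finite. It is the upper end of the range of $b$, so it
does not depend on $x$. Fix $t$ in that range and let $u=\psi_x^{-1}(t)$. Since $b_*(A,x)$ is
conditionally uniform, $\Prob(B>t\mid X=x)=1-u$. Letting $u'\uparrow1$ yields
\[
\frac{t_+-t}{(1-\epsilon)(1+\rho)}\le\Prob(B>t\mid X=x)\le\frac{t_+-t}{(1-\epsilon)(1-\rho)} .
\]
This proves \eqref{eq:Rexact}, which is trivial for $t$ outside the range. For any $R$-exact NF,
averaging \eqref{eq:Rexact} over one of the two objects gives $v/R\le e_{b,v}(x)\le Rv$. Now
apply \eqref{eq:V}. $\square$

\bigskip
The proof of Theorem \ref{thm:main} uses three lemmas. Let $\kappa=30\Lambda/n$, and let
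$W\le6n^2\Pi(2n)$ be the number of tests. For a function $\phi(t,x)$, write
\[
\avg{\phi}=\frac1n\sum_{t=1}^n\int\phi(t,x)\,dP_X(x),\qquad
\hat\phi=\int\phi(T(x),x)\,dP_X(x).
\]
We regard $\sigma_i^t(x)$, $e_{z_k^t}(x)$, and $e_{r_k^t}(x)$ as functions of $(t,x)$ and abbreviate them
to $\sigma_i$, $e_{z_k}$, and $e_{r_k}$. For each $k$ and $\lambda$, define
\begin{align*}
\phi^+_{k\lambda}&=\one\big(e_{r_k}>\beta_+((1+8\lambda)v_k)+\lambda v_k\big),\\
\phi^-_{k\lambda}&=\one\big(e_{r_k}<\beta_-((1-8\lambda)v_k)-\lambda v_k\big).
\end{align*}

\begin{lemma}\label{lem:weights}
Problem \eqref{eq:lp} has a solution with entries in $\{q_j(x)\}_{j\le M}$. For every training
set and every test, $0<w_i^{n+1}\le W$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:weights}.}
The linear program is feasible and bounded below, so it has a solution. Suppose that
a maximal block of equal entries has a value outside $\{q_j(x)\}$. The block can move in
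both directions. The objective is affine in its value, and hence constant by
optimality, until it meets another block or some $q_j(x)$. Move it toward a dictionary
value until this happens. The number of blocks with values outside the dictionary
decreases, so repeating the step proves the first claim.

The weights stay positive because $|\lambda g_i^t|\le1/16$. Fix $t$, and let $z=z^t(X_t)$ and
$o_k=\one(A_t>z_k)$. For small $\theta>0$, the vector $z'_k=z_k+\theta(o_k-v_k)$ is ordered. Indeed,
strict inequalities between entries persist, and $z_k=z_{k+1}$ implies $o_k=o_{k+1}$ and thus
$z'_k>z'_{k+1}$. Inserting $z'$ in \eqref{eq:kkt} gives $\sum_iw_i^t\lambda g_i^t\le0$. By
\eqref{eq:update}, the total weight never exceeds its initial value $W$. $\square$

\begin{lemma}\label{lem:event}
With probability at least $1-5/n$, all of the following hold.
\begin{enumerate}
\item[(a)] Every $q\in{\cal Q}$ has a dictionary element $q_j$ with $\avg{|e_q-e_{q_j}|}\le\kappa$.
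\item[(b)] For every $k$, $\avg{|e_{r_k}-e_{z_k}|}\le\kappa$.
\item[(c)] For every test $i=(k,j,\lambda,s)$,
\begin{align}
\avg{\sigma_i\,[(1-2\lambda)e_{z_k}-(1+2\lambda)v_k]}&\le\kappa/\lambda\quad\text{if }s=-1,\label{eq:under}\\
\avg{\sigma_i\,[(1-2\lambda)v_k-(1+2\lambda)e_{z_k}]}&\le\kappa/\lambda\quad\text{if }s=1.\label{eq:over}
\end{align}
\item[(d)] For each $\phi$ among the functions $e_{r_k}$ and $\phi^\pm_{k\lambda}$,
$|\hat\phi-\avg\phi|\le\sqrt{\kappa\avg\phi}+\kappa$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:event}.}
(a) We use the net theorem of \citet{blumer89}. If a class of sets has growth function
$\Pi'$ and $n\kappa\ge8$, then the probability that some member of probability greater than
$\kappa$ contains none of $n$ i.i.d.\ points is at most $2\Pi'(2n)2^{-n\kappa/2}$. Apply it to the sets
\[
\{(a,x):\one(a>q(x))\ne\one(a>q'(x))\},\qquad q,q'\in{\cal Q},
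\]
for which $\Pi'\le\Pi^2$. Such a set has probability $\E|e_q(X)-e_{q'}(X)|$, because the two PIs are
nested at each $x$. It contains no point of the first half if $q$ and $q'$ have the same
pattern. The failure probability is at most $2\Pi(2n)^22^{-15\Lambda}\le1/n$.

(b) Condition on the first half. For a fresh sample, let $G=\min_j|A-q_j(X)|$. This variable has
no atoms, and $h$ is the minimum of $n$ independent copies of it. Thus $\Prob(G<h\mid h)\le\kappa$,
except with probability at most $e^{-n\kappa}\le1/n$. Now $z_k^t(X)$ is a dictionary value and
$|r_k^t-z_k^t|<h$. So $\one(A>r_k^t(X))\ne\one(A>z_k^t(X))$ implies $G<h$, which proves (b).

(c) Condition on the first half and fix a test. Let $\E_t$ be the expectation given the
samples before round $t$. For $|y|\le1/2$, we have $(1+y)^{-1}\le1-y+2y^2$. Therefore
\[
\E_t(1+\lambda g_i^t)^{-1}\le e^{-\mu_t},\qquad \mu_t:=\lambda\E_tg_i^t-2\lambda^2\E_t(g_i^t)^2 .
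\]
It follows that $\exp(\sum_t\mu_t)/w_i^{n+1}$ has expectation at most 1. By Markov's inequality
and a union bound, it is at most $nW$ for all tests, except with probability $1/n$.
Lemma \ref{lem:weights} then gives
\[
\sum_{t=1}^n\mu_t\le\log(nW^2)\le\log36+5\log n+2\log\Pi(2n)\le n\kappa .
\]
The functions $z^t$ and $\sigma^t_i$ are determined before round $t$. Also, $(v_k-o)^2\le v_k+o$ for
$o\in\{0,1\}$, and $\sigma_i^2\le\sigma_i$. Hence
\[
\frac1n\sum_{t=1}^n\mu_t\ge\lambda s\avg{\sigma_i(v_k-e_{z_k})}-2\lambda^2\avg{\sigma_i(v_k+e_{z_k})}.
\]
Dividing by $\lambda$ proves \eqref{eq:under} and \eqref{eq:over}.

(d) By Assumption \ref{ass}, the cell probabilities are uniform spacings, each with law
${\rm Beta}(1,n)$. They are all at most $p_*=3\log n/n$, except with probability
$(n+1)n^{-3}\le1/n$. Condition on a training set for which this holds. Each of the listed
functions is then fixed and takes values in $[0,1]$. So $\hat\phi$ is a sum over cells of
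independent variables in $[0,p_*]$, with mean $\avg\phi$ and variance at most $p_*\avg\phi$.
Bernstein's inequality gives
\[
|\hat\phi-\avg\phi|\le\sqrt{2p_*y\avg\phi}+p_*y,
\]
except with probability $2e^{-y}$. Take $y=5\log n$, so that $2p_*y\le\kappa$. There are at most $3n^2$
functions, and $6n^2e^{-y}\le1/n$. The five failure probabilities sum to at most $5/n$. $\square$

\begin{lemma}\label{lem:grid}
On the event of Lemma \ref{lem:event}, every pair $(k,\lambda)$ with $\kappa\le\lambda^2v_k$ obeys
\[
|\bar e_{\hat r_k}-v_k|\le8\lambda v_k,\qquad \hat\phi^{\pm}_{k\lambda}\le\frac{4\kappa}{\lambda^2v_k}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:grid}.}
Write $v=v_k$, $z=z_k$, and $r=r_k$, and recall that $\lambda\le1/16$.

\emph{Marginal miscoverage.} Use \eqref{eq:under} with $q_j\equiv1$. The stake is 1 unless $z=1$, where
$e_z=0$ and the bracket is negative. The inequality therefore remains true with $\sigma_i$
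replaced by 1. The same holds for \eqref{eq:over} with $q_j\equiv0$, since the stake is 1 unless $z=0$,
where $e_z=1$. Together, these give
\[
|\avg{e_z}-v|\le\frac{4\lambda v+\kappa/\lambda}{1-2\lambda}\le\frac{40}{7}\lambda v .
\]
By Lemma \ref{lem:event}(b), $|\avg{e_r}-v|\le6\lambda v$, and in particular $\avg{e_r}\le2v$. By
Lemma \ref{lem:event}(d), $|\bar e_{\hat r_k}-\avg{e_r}|\le\sqrt2\,\lambda v+\lambda^2v\le2\lambda v$. This proves the
first claim.

\emph{Upper envelope.} Let $q\in{\cal Q}$ satisfy $(1+8\lambda)v\le e_q\le\beta$ a.s. Take $q_j$ from
Lemma \ref{lem:event}(a), and let $\xi=|e_q-e_{q_j}|$ and $i=(k,j,\lambda,-1)$. Where $\sigma_i>0$, we have
$z\le q_j$ and so $e_z\ge(1+8\lambda)v-\xi$. There, the bracket in \eqref{eq:under} is at least
\[
(4\lambda-16\lambda^2)v-\xi\ge2\lambda v-\xi .
\]
Thus $2\lambda v\avg{\sigma_i}\le\kappa/\lambda+\kappa$. Since $\sigma_i=1$ where $z<q_j$,
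\begin{equation}\label{eq:cross}
\avg{\one(z<q_j)}\le\frac{\kappa}{\lambda^2v}.
\end{equation}
Where $z\ge q_j$, we have $e_r\le\beta+\xi+|e_r-e_z|$. Markov's inequality and \eqref{eq:cross} give
\[
\avg{\one(e_r>\beta+\lambda v)}\le\frac{\kappa}{\lambda^2v}+\frac{2\kappa}{\lambda v}\le\mu:=\frac{2\kappa}{\lambda^2v}.
\]
Let $\beta$ decrease to $\beta_+((1+8\lambda)v)$ along admissible pairs $(q,\beta)$. Monotone convergence
gives $\avg{\phi^+_{k\lambda}}\le\mu$. If there is no admissible pair, the envelope is 1 and
$\phi^+_{k\lambda}=0$.

\emph{Lower envelope.} Let $\beta\le e_q\le(1-8\lambda)v$ a.s. Define $q_j$ and $\xi$ as before, and let
$i=(k,j,\lambda,1)$. Where $\sigma_i>0$, we have $e_z\le(1-8\lambda)v+\xi$, and the bracket in
\eqref{eq:over} is at least $4\lambda v-2\xi$. Thus $4\lambda v\avg{\sigma_i}\le\kappa/\lambda+2\kappa$ and
$\avg{\one(z>q_j)}\le\kappa/(\lambda^2v)$. Where $z\le q_j$, we have $e_r\ge\beta-\xi-|e_r-e_z|$. Markov's
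inequality and an increasing limit in $\beta$ give $\avg{\phi^-_{k\lambda}}\le\mu$. If there is no
admissible pair, the envelope is 0 and $\phi^-_{k\lambda}=0$.

Finally, $\kappa\le\mu/512$, so Lemma \ref{lem:event}(d) gives
$\hat\phi^\pm_{k\lambda}\le\mu+\sqrt{\kappa\mu}+\kappa\le2\mu$. $\square$

\paragraph{Proof of Theorem \ref{thm:main}.}
Work on the event of Lemma \ref{lem:event}, and fix $v,\eta\in(0,1)$. Let $\lambda$ be the power of two
in $(\eta/128,\eta/64]$. We show that \eqref{eq:main} fails on a set of probability at most
$12\kappa/(\lambda^2v)$, which gives the theorem with $C=360\cdot128^2$. We may assume
$\kappa\le\lambda^2v/2$, as the claim is otherwise trivial. Then $1/n\le\kappa\le\lambda v$. In particular,
$\lambda$ is one of the values used in training, and every closed subinterval of $(0,1)$ of length
$\lambda v$ contains some $v_k$.

If $(1+\eta)v\ge1$, the upper envelope in \eqref{eq:main} is 1 and the upper bound is trivial.
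Otherwise, choose $v_k\in[(1+10\lambda)v,(1+11\lambda)v]$. Lemma \ref{lem:grid} and $\lambda\le1/64$ give
\[
\bar e_{\hat r_k}\ge(1-8\lambda)(1+10\lambda)v>v .
\]
The level sets of $\hat b$ are ordered, so $e_{\hat b,v}\le e_{\hat r_k}$ at every object. Outside a set of
probability $\hat\phi^+_{k\lambda}\le4\kappa/(\lambda^2v)$,
\[
e_{\hat r_k}\le\beta_+((1+8\lambda)v_k)+\lambda v_k\le\beta_+((1+\eta)v)+\eta v,
\]
where we used $(1+8\lambda)(1+11\lambda)\le1+21\lambda\le1+\eta$.

For the lower bound, choose $v_k\in[(1-9\lambda)v,(1-8\lambda)v]$. Then $v_k\ge v/2$, so
Lemma \ref{lem:grid} applies and gives $\bar e_{\hat r_k}\le(1+8\lambda)(1-8\lambda)v<v$. Hence
$e_{\hat b,v}\ge e_{\hat r_k}$ at every object. Outside a set of probability
$\hat\phi^-_{k\lambda}\le8\kappa/(\lambda^2v)$,
\[
e_{\hat r_k}\ge\beta_-((1-8\lambda)v_k)-\lambda v_k\ge\beta_-((1-\eta)v)-\eta v .
\]
Adding the two exceptional probabilities completes the proof. $\square$

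\paragraph{Proof of Corollary \ref{cor:main}.}
We first show that $\beta_+(v)\le Rv$ for $v>0$ and $\beta_-(v)\ge v/R$ for $v\in(0,1)$. For the
$R$-exact member, let $S_t(x)=\Prob(B>t\mid X=x)$. For each $x$, this is continuous and
nonincreasing in $t$, with limits 1 and 0 at the ends of the range of the NF. Below, $t$ is
restricted to that range, and limits are taken along sequences.

Let $I=\{t:S_t(X)\ge v\text{ a.s.}\}$. If $t\notin I$, then $S_t(x')<v$ for some $x'$, and
\eqref{eq:Rexact} gives $S_t\le Rv$ everywhere. If $I$ is empty, letting $t$ decrease gives
$Rv\ge1\ge\beta_+(v)$. Otherwise, $t_*=\sup I$ lies inside the range. The limits from the two sides
give $v\le S_{t_*}\le Rv$ a.s., so again $\beta_+(v)\le Rv$.

Similarly, let $I'=\{t:S_t(X)\le v\text{ a.s.}\}$. If $t\notin I'$, then $S_t\ge v/R$ everywhere. Hence
$I'$ is nonempty, and its infimum lies inside the range because $v<1$. At that infimum,
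$v/R\le S_t\le v$ a.s., so $\beta_-(v)\ge v/R$.

Part (a) now follows from Theorem \ref{thm:main} with $\eta/2$ in place of $\eta$. For (b), apply (a)
with $\eta/3$ at the levels $u_l=v_0(1+\eta/3)^l$, $l\ge0$, that are below 1. Since
$\sum_l1/u_l\le4/(v_0\eta)$, the union of the exceptional sets has probability
$O(\Lambda/(nv_0\eta^3))$. Let $x$ be outside this union, let $v\in[0,1)$, and let $u_l$ be the first level
with $u_l\ge v$. Then
\[
e_{\hat b,v}(x)\le(1+\eta/3)Ru_l\le(1+\eta/3)^2R\max(v,v_0)\le(1+\eta)R(v+v_0).
\]
The first inequality follows from monotonicity in $v$ if $u_l<1$, and is trivial otherwise.
Set $v=V$ and use \eqref{eq:V}. $\square$

\paragraph{Proof of Theorem \ref{thm:lower}.}
\emph{Hidden types.} Parts (i), (ii), and (iv) share a construction. Split $[0,1]$ into $K$ equal
bins. A \emph{type} is a law for $A$, and a \emph{scenario} assigns to each bin a prior on
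finitely many types. Draw a type independently for each bin and use it as the conditional
law there. In the \emph{ideal experiment}, each of the $m$ samples and the test object instead
receives a fresh type from the prior at its location. The two experiments can be coupled to
agree unless two objects share a bin, which has probability at most $(m+1)^2/K$.

In the ideal experiment, the type of the test object is independent of the data given its
location. Moreover, two scenarios with the same mean type at every location give the same
law of the data. A lower bound on a failure probability in the ideal experiment, averaged
over scenarios, therefore holds up to $o(1)$, as $K\to\infty$, for some fixed assignment of types.
All regions below have rational endpoints, and we choose $K$ so that they are unions of bins.

For $y_0\in(0,1)$ and $0<p<1/y_0$, let $H_p$ be the piecewise linear function through $(0,0)$,
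$(y_0,py_0)$, and $(1,1)$. Under \emph{type $p$}, the variable $1-A$ has distribution function $H_p$, so a
radius $q$ has miscoverage $H_p(1-q)$. The function $H_p$ is affine in $p$. In (i) and (ii), let
$y_0=1/(R+1)$. For $1\le p\le R$, we then have
\[
y\le H_p(y)\le H_R(y)\le Ry .
\]
Thus an NF is $R$-exact whenever all conditional distribution functions of $1-B$ belong to
$\{H_p:1\le p\le R\}$. The \emph{mixed prior} gives type $R$ probability $\theta$ and type 1 probability
$1-\theta$. Its mean is type $\bar p=1+\theta(R-1)$.

(i) Use the mixed prior in all bins, so that $b(a,x)=a$ is always $R$-exact. Let
$y_1=R'\alpha/R<\alpha\le y_0$, and choose $\theta>0$ with $\bar py_1<\alpha$. Put $\hat y=1-\hat q(X)$. In the ideal
experiment,
\[
\alpha-o(1)\le\E H_{\bar p}(\hat y)\le\bar py_1+\Prob(\hat y>y_1).
\]
Independently of $\hat y$, the test object has type $R$ with probability $\theta$. If it does and
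$\hat y>y_1$, its miscoverage exceeds $H_R(y_1)=R'\alpha$. We may take $c=\theta(\alpha-\bar py_1)/2$.

(ii) Let $S_1$ and $S_2$ be disjoint intervals of rational length $\theta<1/2$. For $l=1,2$, define
\[
b_l(a,x)=\begin{cases}1-H_R^{-1}(H_{\bar p}(1-a)),&x\in S_l,\\ a,&x\notin S_l.\end{cases}
\]
Scenario $l$ uses type $\bar p$ on $S_l$, the mixed prior on $S_{3-l}$, and type 1 elsewhere. The two
scenarios have the same mean types. In scenario $l$, the conditional distribution function
of $1-b_l(A,X)$ is always $H_1$ or $H_R$, so $b_l$ is $R$-exact.

Consider the other NF, $b_{3-l}$, under any assignment of types in scenario $l$. Let $1-y$ be its
threshold with marginal miscoverage $\alpha$. Its conditional miscoverage is at least $y$
everywhere, so $y\le\alpha$ and $Ry\le y_0$. The conditional miscoverage therefore equals $y$ outside
$S_1\cup S_2$ and $\bar py$ on $S_l$. On $S_{3-l}$, it equals $Ry/\bar p$ for type 1 and $R^2y/\bar p$ for type $R$.
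Consequently $\alpha\le(1+2\theta R^2)y$, and the last value is at least
\[
\frac{R^2\alpha}{\bar p\,(1+2\theta R^2)}>R'\alpha
\]
if $\theta$ is small enough. In the ideal experiment, averaged over $l$, the rule returns $b_{3-l}$
with probability $1/2$. Independently, the test object lies in $S_{3-l}$ and has type $R$ with
probability $\theta^2$. We may take $c=\theta^2/4$.

For the last assertion of the theorem, fix $\epsilon\in(0,1)$ and let $\rho=(R-1)/(R+1)$. Let $\varphi$ be
continuous, with slope $(1-\epsilon)(1+\rho)$ on $[0,y_0]$ and $(1-\epsilon)(1-\rho)$ on $[y_0,1]$. Replace the
$R$-exact NF $b$ by $-\varphi(1-b)$. At an object where $1-B$ has distribution function $H_p$, the exact
NF is $b_*=1-H_p(1-b)$. The slope of $H_p$ lies in $[1,R]$ on $[0,y_0]$ and in $[1/R,1]$ on $[y_0,1]$. As a
function of $b_*$, the new NF thus has all its slopes in $[(1-\epsilon)(1-\rho),(1-\epsilon)(1+\rho)]$. It
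equals $(1-\epsilon)b_*+\epsilon\delta$, where $\delta$ is Lipschitz in $b_*$ with $L=\rho(1-\epsilon)/\epsilon$.

(iii) We use Assouad's method. Now let $y_0=\alpha$, and take $d$ disjoint intervals of length
$\ell=\min\{1/d,1/(128m\alpha\eta^2)\}$. For $\nu\in\{-1,1\}^d$, use type $p_\nu(x)=1+2\eta\nu_l$ on the $l$-th
interval and type $p_\nu(x)=1$ elsewhere. The class consists of the corresponding exact NFs,
$1-H_{p_\nu(x)}(1-a)$.

No value of the radius has miscoverage within $\eta\alpha$ of $\alpha$ under both types $1\pm2\eta$. Indeed,
$H_{1+2\eta}(y)\le(1+\eta)\alpha$ implies $y<\alpha$, and then $H_{1-2\eta}(y)<(1-2\eta)\alpha$. The
Kullback--Leibler divergence of type $1+2\eta$ from type $1-2\eta$ is that of two Bernoulli laws
with means $(1\pm2\eta)\alpha$. It is at most their $\chi^2$ divergence, which is at most
$(4\eta\alpha)^2/(\alpha/4)=64\alpha\eta^2$. If $\nu$ and $\nu'$ differ only in coordinate $l$, the two laws of
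the data thus have divergence at most $64m\ell\alpha\eta^2\le1/2$. By Pinsker's inequality, their total
variation distance is at most $1/2$. At each $x$ in the $l$-th interval, the two failure
probabilities therefore sum to at least $1/2$. Averaging over $\nu$ and integrating over $x$ gives
the lower bound $d\ell/4$.

(iv) Let $\zeta=\gamma-\omega$ and $\theta=2\zeta/\alpha\le1/2$. A type is now a pair $(e_1,e_2)$, whose survival
function is piecewise linear through $(0,1)$, $(1/3,e_1)$, $(2/3,e_2)$, and $(1,0)$. Define two priors:
\begin{center}
\begin{tabular}{lcc}
\toprule
& probability $1-\theta$ & probability $\theta$\\
\midrule
first prior & $(\alpha+\zeta,\ \alpha+\zeta)$ & $(\alpha+\zeta,\ \zeta)$\\
second prior & $(\alpha-\zeta,\ \alpha-\zeta)$ & $(2\alpha-\zeta,\ \alpha-\zeta)$\\
\bottomrule
\end{tabular}
\end{center}
Both have mean $(\alpha+\zeta,\alpha-\zeta)$. Scenario 1 uses the first prior on the left half of $[0,1]$ and
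the second on the right half. Scenario 2 exchanges the halves.

The types of the first prior share their survival function on $[0,1/3]$. For
$u\in[\alpha-\omega,\alpha+\omega]$, let $a_1(u)\in(0,1/3]$ be the point where it equals $u+\gamma$. The types of the
second prior share their survival function on $[2/3,1]$. Let $a_2(u)\in[2/3,1)$ be the point where
it equals $u-\gamma$. Both $a_1$ and $a_2$ are affine and strictly decreasing. By linear
interpolation, there is an NF $b_l$ whose level sets include the radii that equal $a_1(u)$ where
scenario $l$ uses the first prior and $a_2(u)$ elsewhere. In scenario $l$, such a radius has
conditional miscoverage $u\pm\gamma$ and marginal miscoverage $u$. So $b_l$ is $\gamma$-accurate on
$\alpha\pm\omega$.

A radius of at least $1/2$ has miscoverage at most $\alpha/2+\zeta\le3\alpha/4$ under the rare type of the
first prior. A radius of at most $1/2$ has miscoverage at least $3\alpha/2-\zeta\ge5\alpha/4$ under the
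rare type of the second. In the ideal experiment with a uniformly random scenario, each
prior has probability $1/2$ at the test object, given the data and its location. The failure
probability is at least $\theta/2=\zeta/\alpha$. Taking $K$ large proves the claim. $\square$

\end{document}
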